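\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Expert evaluators without mixability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An expert evaluator measures the learner's regret by a proper loss function of his own.
  Chernov and Vovk showed that all regrets can be kept bounded if every evaluator's loss function is mixable.
  For a common loss function mixability is also necessary.
  We ask what is necessary when the loss functions differ.
  For binary outcomes, any $N$ continuous proper loss functions, and any finite or infinite horizon,
  we determine the minimax regret to within a factor of $O(\ln N)$, with absolute constants.
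  Bounded regret turns out to be attainable for all $N$ evaluators if and only if it is attainable for every two of them,
  and this can happen when none of the loss functions is mixable.
  We also derive an integral test for bounded regret
  and the exact order of the regret in the Beta family of scoring rules.
\end{abstract}

\section{Introduction}

In online prediction a learner forecasts outcomes $\omega_1,\omega_2,\ldots$ one at a time
and is charged for each forecast according to a loss function.
In prediction with expert advice he first hears the forecasts of several experts.
His \emph{regret} to an expert is the amount by which his cumulative loss exceeds that expert's.
When one loss function serves for everybody, it is known exactly when the regrets can be kept bounded for ever:
the loss function has to be mixable \cite{HKW,V98}.

Chernov and Vovk \cite{CV09} let each expert compute the regret with his own proper loss function.
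They proved that the classical bound survives provided each of these loss functions is mixable.
They also observed that the new task is formally neither harder nor easier than the old one.
So the classical converse does not apply, and it is natural to ask:
\emph{which groups of evaluators can the learner satisfy?}

Mixability of the individual loss functions is not the answer.
Take an expert who uses the boosting loss function, which is unbounded and not mixable, and give him one colleague.
We will see that the minimax regret over $T$ steps is of order $\sqrt T$ if the colleague also uses the boosting loss,
of order $\ln T$ if he uses the log loss, and bounded if he uses the square loss.
There are even two strictly proper loss functions, neither of them mixable, that admit bounded regret together.

Our main result, Theorem~\ref{thm:main}, covers all continuous proper loss functions.
It expresses the minimax regret, to within a factor of $O(\ln N)$,
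through one-step disagreements between pairs of experts.
In particular, it gives a necessary and sufficient condition for bounded regret,
and this condition involves only two experts at a time.

Earlier work that combines mixable and non-mixable loss functions gives each of them its usual guarantee.
Chernov and Vovk \cite{CV10} compete with one group of experts under the square loss
and with another under the absolute loss, with regrets $O(1)$ and $O(\sqrt T)$.
In online omniprediction, Okoroafor, Kleinberg, and Kim \cite{OKK} obtain $\tilde O(\sqrt T)$
for finitely many bounded loss functions.
Liu, Luo, and Ratliff \cite{LLR} combine this with bounded regret for finitely many mixable proper loss functions
and $\tilde O(T^{1/3})$ for all of them.
In all these results the bound for a non-mixable loss function grows as a power of $T$.
For a single loss function, it is known that the regret to one chosen expert can be kept bounded
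at the expense of the others \cite{EKMW,Koolen,SNL}.
Our strategy makes a trade of this kind within every pair of experts.
Its last step is borrowed from defensive forecasting \cite{CKZV,CV09}.

As in \cite{CV09}, the outcomes are binary, the loss functions are continuous, and there are finitely many experts.
The proofs depend on there being only two outcomes.
The horizon, when finite, is known to the learner, and we make no claim of computational efficiency.

\section{Expert evaluators and minimax regret}

This section fixes the game and records what is known about it.
For $u\in[0,1]$ and a function $g$ on $\{0,1\}$, put $\tilde u(1):=u$, $\tilde u(0):=1-u$,
and $\E_u g:=\tilde u(0)g(0)+\tilde u(1)g(1)$.

A \emph{loss function} is a map $\lambda:[0,1]\times\{0,1\}\to[0,\infty]$.
All loss functions in this paper satisfy the following conditions.
\begin{description}
\item[Assumption 1:]
  $\lambda(\cdot,0)$ and $\lambda(\cdot,1)$ are continuous, and there is a point at which both are finite.
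\item[Assumption 2:]
  $\lambda$ is \emph{proper}: $\E_u\lambda(u,\cdot)\le\E_u\lambda(\gamma,\cdot)$ for all $u,\gamma\in[0,1]$.
\end{description}
A loss function is \emph{$\eta$-mixable} if for all $a,b,v\in[0,1]$ there is $\gamma$ such that
$\e^{-\eta\lambda(\gamma,\omega)}\ge v\e^{-\eta\lambda(a,\omega)}+(1-v)\e^{-\eta\lambda(b,\omega)}$ for both $\omega$.
It is \emph{mixable} if this holds for some $\eta>0$.

Let $\lambda^1,\ldots,\lambda^N$, $N\ge2$, be loss functions.
The following perfect-information game is taken from \cite[Section~5]{CV09}.

\bigskip\noindent
\textsc{Prediction with constant expert evaluators' advice}
\begin{tabbing}
  \quad\=\qquad\=\kill
  \>FOR $t=1,2,\ldots$:\\
  \>\>Each Expert $n$ chooses $\gamma^n_t\in[0,1]$.\\
  \>\>Learner chooses $\gamma_t\in[0,1]$.\\
  \>\>Reality chooses $\omega_t\in\{0,1\}$.\\
  \>END FOR
\end{tabbing}

For $T\in\{1,2,\ldots,\infty\}$, the \emph{minimax regret} $V_T$ is the infimum of the numbers $V\ge0$
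for which Learner can ensure
$$
  \sum_{l=1}^t\lambda^n(\gamma_l,\omega_l)\le\sum_{l=1}^t\lambda^n(\gamma^n_l,\omega_l)+V
$$
for all $n$ and all finite $t\le T$.
As usual, $\inf\emptyset:=\infty$.
We write $R^n$ for the current difference between the two sums.

\begin{theorem}[{see \cite[Corollary~2 and Theorem~1]{CV09}}]\label{thm:known}
  If all $\lambda^n$ are $\eta$-mixable, then $V_\infty\le(\ln N)/\eta$.
  If all $\lambda^n$ coincide and are not $\eta$-mixable, then $V_\infty\ge(\ln N)/\eta$.
\end{theorem}

\section{Weight measures and conflicts}

Our assumptions make $\lambda$ finite on $(0,1)\times\{0,1\}$.
By Schervish's representation \cite{Schervish} (see also \cite{BSS}),
there is a locally finite measure $\mu$ on $(0,1)$, the \emph{weight measure} of $\lambda$, such that
\begin{equation}\label{eq:schervish}
  \lambda(b,\omega)-\lambda(a,\omega)=\int_a^b(c-\omega)\,\mu(\dd c),
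  \qquad 0<a\le b<1.
\end{equation}
By continuity, $\mu$ has no atoms.
Formula (\ref{eq:schervish}) shows that $\lambda(\cdot,0)$ is non-decreasing and $\lambda(\cdot,1)$ is non-increasing.
The loss function is bounded if and only if $\mu$ is finite.
The density of $\mu$ is $2$ for the square loss and $1/(c(1-c))$ for the log loss.
Let $\mu^n$ be the weight measure of $\lambda^n$.

Suppose that Expert $i$ predicts $a\in(0,1)$, Expert $j\ne i$ predicts $b\in(0,1)$,
and Learner predicts a number $\pi$ strictly between them.
For $\epsilon>0$, consider the two one-step regrets reduced by $\epsilon$:
$$
  X(\omega):=\lambda^i(\pi,\omega)-\lambda^i(a,\omega)-\epsilon,
  \qquad
  Y(\omega):=\lambda^j(\pi,\omega)-\lambda^j(b,\omega)-\epsilon.
$$
If $X$ and $Y$ each take a positive value, we call $(a,\pi,b,\epsilon)$, or simply $(X,Y)$,
a \emph{conflict of $i$ with $j$}, and we call $\epsilon$ its \emph{margin}.

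Let $a<\pi<b$; the other case is the mirror image under $c\mapsto1-c$, $\omega\mapsto1-\omega$.
Put $m:=\mu^i[a,\pi]$ and $m':=\mu^j[\pi,b]$.
These masses are positive; let $\bar a$ and $\bar b$ be the corresponding centres of mass.
By (\ref{eq:schervish}),
$$
  X(\omega)=m(p-\omega),\quad Y(\omega)=m'(\omega-q),
  \quad\text{where }
  p:=\bar a-\frac{\epsilon}{m},\ \ q:=\bar b+\frac{\epsilon}{m'},
$$
and $0<p<\pi<q<1$.
With $\Lambda:=\tilde q/\tilde p$, define
\begin{equation}\label{eq:strengths}
  \sigma:=\frac{m\,p(1-p)}{|q-p|},
  \qquad
  \tau:=\frac{m'q(1-q)}{|q-p|},
  \qquad
  \kappa:=\max_\omega\Lambda(\omega)>1.
\end{equation}
We call $\sigma$ and $\tau$ the \emph{strengths} of Experts $i$ and $j$ in the conflict.
They are interchanged when the conflict is read as one of $j$ with $i$.
Substituting $\omega=0$ and $\omega=1$ verifies the identities
\begin{equation}\label{eq:LR}
  X=\sigma(1-\Lambda),\qquad Y=\tau(1-1/\Lambda),
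\end{equation}
which hold for either order of $a$ and $b$.
Thus $-X$ is the gain from staking the capital $\sigma$ on a likelihood ratio,
and $-Y$ is the gain from staking $\tau$ on its reciprocal.

Strengths are closely related to average densities.
Below, an \emph{interval} $I$ is a compact subinterval of $(0,1)$ of length $|I|>0$.

\begin{lemma}\label{lem:intervals}
  \emph{(a)} For each conflict of $i$ with $j$ there is an interval $I$
  such that $\mu^i(I)\ge\sigma|I|$ and $\mu^j(I)\ge\tau|I|$.

  \emph{(b)} If $I\subseteq[\Delta,1-\Delta]$, where $\Delta>0$, and $\mu^i(I),\mu^j(I)>0$,
  then some conflict of $i$ with $j$ has
  $\sigma\ge\frac\Delta4\mu^i(I)/|I|$, $\tau\ge\frac\Delta4\mu^j(I)/|I|$, and $\kappa\le1/\Delta$.
\end{lemma}
\begin{proof}
  (a) Let $a<b$ and $I:=[2p-\pi,2q-\pi]\cap[a,b]$.
  Markov's inequality for $|c-\pi|$ gives $\mu^i(I)\ge m/2$ and $\mu^j(I)\ge m'/2$.
  It remains to use $|I|\le2(q-p)$ and $p(1-p),\,q(1-q)\le1/4$.

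  (b) Let $\pi$ cut $I$ into two parts of equal $\mu^i$-mass.
  One part carries at least half of $\mu^j(I)$.
  Let $b$ be its outer endpoint and $a$ the other endpoint of $I$.
  For small $\epsilon$ we get a conflict with $p,q\in I$, and the bounds follow from (\ref{eq:strengths}).
\end{proof}

\section{Minimax regret for arbitrary evaluators}

Consider a finite sequence of conflicts of $i$ with $j$, repetitions allowed,
with parameters $(\sigma_k,\tau_k,\kappa_k)$, $k=1,\ldots,K$.
We call it a \emph{chain starting at $s>0$} if
\begin{equation}\label{eq:chain}
  \sigma_k\ge s_k\ \text{ for all }k,
  \qquad\text{where } s_1:=s,\quad s_{k+1}:=4\kappa_ks_k.
\end{equation}
In particular, $\sigma_k\ge4^{k-1}s$.
The \emph{cost} of the chain is $\tau_1+\cdots+\tau_K$, and the empty chain has cost $0$.
Let $W_{ij}(s,\delta)$ be the supremum of the costs of the chains starting at $s$ whose margins all exceed $\delta$.
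It is non-increasing in both arguments.

Informally, $s_k$ is Learner's lead over Expert $i$.
While this lead is smaller than Expert $i$'s strength, Learner has to side with Expert $i$.
If that expert proves wrong, the lead is multiplied, and the regret to Expert $j$ grows by about $\tau_k$.
A chain is a way of repeating this manoeuvre.

With the convention $r/\infty:=0$, set
\begin{equation}\label{eq:rho}
  \rho_T:=\inf\Bigl\{r>0\Bigm|\sum_{i\ne j}W_{ij}(r,r/T)\le r\text{ for all }j=1,\ldots,N\Bigr\}.
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
  For any $N\ge2$ loss functions and any $T\in\{1,2,\ldots,\infty\}$,
  $$
    \frac{\rho_T}{16}\le V_T\le(12+4\ln N)\,\rho_T.
  $$
\end{theorem}

\noindent
The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
The factor $\ln N$ cannot be removed.
Indeed, if all experts use the square loss, then $\rho_\infty\le2$ by Lemma~\ref{lem:intervals}(a),
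whereas $V_\infty=\frac12\ln N$ by Theorem~\ref{thm:known}.

\begin{corollary}\label{cor:pairs}
  The following conditions are equivalent:
  \begin{enumerate}
  \item $V_\infty<\infty$;
  \item Learner can achieve bounded regret in each of the games with only two of the $N$ evaluators;
  \item for all $i\ne j$ there is $s$ such that $W_{ij}(s,0)<\infty$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  By monotonicity, the third condition is equivalent to $\rho_\infty<\infty$.
  Apply Theorem~\ref{thm:main} to the whole group and to each pair.
\end{proof}

In the next two sections we evaluate (\ref{eq:rho}) in concrete cases.

\section{An integral test and logarithmic regret}

The function
$$
  \psi_{ij}(s):=\sup\bigl\{\mu^j(I)/|I|\bigm|\mu^i(I)\ge s|I|\bigr\},
  \qquad\sup\emptyset:=0,
$$
measures how sensitive Expert $j$ can be in places where Expert $i$ is very sensitive.
It is non-increasing.

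\begin{corollary}\label{cor:test}
  Suppose that, for some $s_0$ and all $i\ne j$,
  $$
    \int_{s_0}^\infty\psi_{ij}(s)\,\frac{\dd s}{s}<\infty.
  $$
  Then $V_\infty<\infty$.
  If each $\mu^n$ has a bounded density near $0$ and near $1$, this condition is also necessary.
\end{corollary}
\begin{proof}
  By Lemma~\ref{lem:intervals}(a), $W_{ij}(s,0)\le\sum_{k\ge0}\psi_{ij}(4^ks)$.
  This is finite for large $s$, so Corollary~\ref{cor:pairs} applies.

  Conversely, choose $\Delta\in(0,1/4)$ so that $\mu^i$ has a bounded density outside $[2\Delta,1-2\Delta]$.
  Then $\mu^i$ is finite.
  For large $s$, an interval with $\mu^i(I)\ge s|I|$ is shorter than $\Delta$ and meets $[2\Delta,1-2\Delta]$,
  so it lies in $[\Delta,1-\Delta]$.
  Lemma~\ref{lem:intervals}(b) turns intervals $I_1,I_2,\ldots$ with $\mu^i(I_k)\ge(4/\Delta)^ks|I_k|$ and $\mu^j(I_k)>0$
  into a chain starting at $s$.
  Hence $W_{ij}(s,0)\ge\frac\Delta4\sum_{k\ge1}\psi_{ij}((4/\Delta)^ks)$.
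  If $V_\infty<\infty$, this series converges for large $s$, and so does the integral.
\end{proof}

\begin{corollary}\label{cor:log}
  Suppose that $\mu^1$ has total mass at most $H$ and that $\mu^2,\ldots,\mu^N$ have densities at most $H$.
  Then $V_T\le(12+4\ln N)H\log_4T$ for $T\ge4$.
\end{corollary}
\begin{proof}
  Let $r>H\log_4T$.
  By Lemma~\ref{lem:intervals}(a), the strengths of Experts $2,\ldots,N$ never exceed $H$.
  So only the terms with $i=1$ in (\ref{eq:rho}) can be non-zero.
  In a conflict of $1$ with $j$ with margin $\epsilon>r/T$ we have $|q-p|\ge\epsilon/m$,
  whence $\sigma\le m^2/(4\epsilon)\le rT/4$.
  A chain starting at $r$ therefore has at most $\log_4T$ members, each with $\tau\le H$.
\end{proof}

\subsection*{Three examples}

\emph{Neither loss function need be mixable.}
Let $\mu^1$ have density $|c-\frac13|^{-1/2}|c-\frac23|$ and let $\mu^2$ be its mirror image.
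Both loss functions are strictly proper.
Neither is mixable, by Theorem~\ref{thm:known},
because two copies of either one have $\psi_{12}(s)\ge s$ and fail the integral test.
For the mixed pair, an interval with $\mu^1(I)\ge s|I|$ lies within distance $O(s^{-2})$ of $1/3$.
So $\psi_{12}(s)=\psi_{21}(s)=O(s^{-2})$, and $V_\infty<\infty$.

\emph{The borderline.}
Let $\mu^1$ have density $|c-\frac12|^{-1/2}$
and let $\mu^2$ have density $(-\ln|c-\frac12|)^{-\beta}$, where $\beta\ge0$.
Then $\psi_{21}$ vanishes eventually.
If the farthest point of $I$ is at distance $h$ from $1/2$,
then $\mu^1(I)/|I|$ lies between $h^{-1/2}$ and $4h^{-1/2}$.
So $\psi_{12}(s)$ is of order $(\ln s)^{-\beta}$, and bounded regret is attainable exactly when $\beta>1$.

\emph{The regret can be linear in $N$.}
Let Expert $N$ use the square loss.
Take disjoint intervals $J_1,\ldots,J_{N-1}\subseteq[\frac13,\frac23]$ with midpoints $c_i$,
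and let $\mu^i$ have density $|c-c_i|^{-1/2}$ on $J_i$ and $0$ elsewhere.
By Corollaries~\ref{cor:test} and~\ref{cor:log}, for large $T$ every pair of these experts
admits regret $C\ln T$, with an absolute constant $C$.
Now put $h:=T^{-1/3}$ and consider the conflict $(c_i-h,c_i,c_i+h,h^2)$ of $i$ with $N$.
For large $T$ it has $m=2\sqrt h$, $m'=2h$, and $q-p\le2h$,
so that $\sigma\ge T^{1/6}/5$, $\tau\ge1/5$, and $\kappa\le2$.
For $r\le T^{1/12}$, its margin exceeds $r/T$,
and it can be repeated $\lfloor\log_8(T^{1/12}/5)\rfloor$ times in a chain starting at $r$.
Summing over $i$, we obtain $V_T\ge C'(N-1)\ln T$ for all large $T$, with an absolute constant $C'>0$.

\section{Evaluators from the Beta family}

The symmetric Beta family of Buja, Stuetzle, and Shen \cite{BSS} consists of the loss functions
with weight densities $(c(1-c))^{\alpha-1}$, $\alpha>-1$.
Up to constant factors, $\alpha=1$ gives the square loss, $\alpha=0$ the log loss,
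and $\alpha=-1/2$ the boosting loss $\sqrt{\tilde\gamma(1-\omega)/\tilde\gamma(\omega)}$.
In this section $T\ge2$ is finite, and the constants hidden in $O$, $\Theta$, and $\lesssim$
depend only on $N$ and the parameters $\alpha$.

\begin{corollary}\label{cor:beta}
  If the experts use Beta loss functions with parameters $\alpha_1\le\alpha_2\le\cdots\le\alpha_N$, then
  $$
    V_T=
    \begin{cases}
      O(1) & \text{if }\alpha_1\ge0\text{ or }\alpha_2>0,\\
      \Theta(\ln T) & \text{if }\alpha_1<0=\alpha_2,\\
      \Theta\bigl(T^{-\alpha_2/(1+\alpha_1-\alpha_2)}\bigr) & \text{if }\alpha_2<0.
    \end{cases}
  $$
\end{corollary}

We first estimate the strengths.
By symmetry we may assume that $\pi\le1/2$ in each conflict.
The subscripts $L$ and $R$ refer to the experts predicting $a<\pi$ and $b>\pi$, respectively,
and $\sigma_L,\sigma_R$ are their strengths.

\begin{lemma}\label{lem:beta}
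  For Beta loss functions and $\pi\le1/2$,
  $$
    \epsilon\lesssim\pi^{1+\alpha_L},\qquad
    \sigma_L\lesssim\frac{\pi^{1+\alpha_L}}{q},\qquad
    \sigma_R\lesssim\int_\pi^{2q}c^{\alpha_R-1}\dd c,\qquad
    \frac1q\le1+\frac{\sigma_R}{\epsilon}.
  $$
  In particular, an expert with parameter $\alpha<0$ has strength $O(\pi^\alpha)$ on either side.
\end{lemma}
\begin{proof}
  On $(0,3/4]$ a Beta density is of order $c^{\alpha-1}$.
  Treating $a\ge\pi/2$ and $a<\pi/2$ separately, we find
  $m\bar a\lesssim\pi^{\alpha_L}(\pi-a)$ and $\pi-\bar a\gtrsim\pi-a$.
  The first claim follows from $\epsilon<m\bar a$, and the second from
  $$
    \sigma_L\le\frac{m\bar a}{q-\bar a}
    \lesssim\pi^{\alpha_L}\frac{\pi-a}{q-a}
    \le\pi^{\alpha_L}\frac\pi q.
  $$

  For the third claim, start from $\sigma_R\le m'(1-\bar b)\,\bar b/(\bar b-\pi)$.
  If $b\le3\pi/2$, then $m'\lesssim\pi^{\alpha_R-1}(b-\pi)$ and $\bar b-\pi\gtrsim b-\pi$.
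  So $\sigma_R\lesssim\pi^{\alpha_R}$, which suffices.
  If $b>3\pi/2$, then $\bar b-\pi\gtrsim\pi$, so that
  $\sigma_R\lesssim m'(1-\bar b)=\int_\pi^b(1-c)\,\mu_R(\dd c)$.
  For $q\le1/3$ this integral is at most $m'\le2\mu_R[\pi,2q]$, by Markov's inequality.
  For $q>1/3$ it is $O(\mu_R[\pi,2/3])$, since $\pi\le1/2$ and $\alpha_R>-1$.

  The last claim follows from $m'q\ge\epsilon$ and $m'(1-q)\le\sigma_R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
  We begin with the upper bounds.
  By (\ref{eq:rho}), $\rho_T$ is at most $N-1$ times its largest value for a pair of experts,
  and the claimed rate is non-increasing in $\alpha_1$ and $\alpha_2$.
  So let $N=2$.
  Write $\sigma^{(1)},\sigma^{(2)}$ for the strengths of the two experts in a conflict.
  Take $r$ to be a large multiple of the claimed rate, and consider margins $\epsilon>r/T$.
  All estimates below come from Lemma~\ref{lem:beta}.

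  \emph{Case $\alpha_1\ge0$.}
  Here $\sigma_L\lesssim\pi/q\le1$ and $\sigma_R\lesssim\ln(2q/\pi)$.
  So if one strength is large, the other is exponentially small in it, and the costs of chains are $O(1)$.

  \emph{Case $\alpha_1<0<\alpha_2$.}
  Put $y:=q$ if Expert 1 is on the left, and $y:=\pi$ otherwise.
  Then $\sigma^{(1)}\lesssim y^{\alpha_1}$ and $\sigma^{(2)}\lesssim y^{\alpha_2}\le1$.
  Hence $W_{21}=0$.
  Also $\sigma^{(2)}\lesssim(\sigma^{(1)})^{\alpha_2/\alpha_1}$, so $W_{12}$ is bounded by a convergent geometric series.

  \emph{Case $\alpha_1<0=\alpha_2$.}
  Since $\epsilon>1/T$, we have $\ln(1/\pi)\lesssim\ln T$.
  So $\sigma^{(1)}\le T^{O(1)}$ and $\sigma^{(2)}\lesssim\ln T$, and thus $W_{21}=0$.
  In a conflict of 1 with 2 we have $\tau=\sigma^{(2)}\lesssim\ln(4\kappa)$:
  indeed, $\sigma^{(2)}\lesssim1$ if Expert 2 is on the left, and $\kappa\ge q/\pi$ if he is on the right.
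  By (\ref{eq:chain}), the first $K-1$ members of a chain cost $O(\ln(s_K/r))=O(\ln T)$ in total.
  The last member also costs $O(\ln T)$.

  \emph{Case $\alpha_2<0$.}
  Put $\pi_0:=T^{-1/(1+\alpha_1-\alpha_2)}\le1/T$.
  The claimed rate is $G:=\pi_0^{\alpha_2}=T\pi_0^{1+\alpha_1}$.
  From $\epsilon>G/T$ we get $\pi\gtrsim\pi_0$,
  and so $\sigma^{(2)}\lesssim G(\pi/\pi_0)^{\alpha_2}\lesssim G$.
  Hence $W_{21}=0$, and if $\alpha_1=\alpha_2$ then $W_{12}=0$ as well.
  Let $\alpha_1<\alpha_2$ and consider a chain of conflicts of 1 with 2.
  When Expert 1 is on the left, $1/q\lesssim T$, so $\sigma^{(1)}\lesssim G(\pi/\pi_0)^{1+\alpha_1}$ and
  $$
    \sigma^{(2)}\lesssim G\,\bigl(\sigma^{(1)}/G\bigr)^{\alpha_2/(1+\alpha_1)}.
  $$
  Such members contribute a geometric series with sum $O(G)$.
  When Expert 2 is on the left, $\pi^{1+\alpha_2}\gtrsim\pi_0^{1+\alpha_1}$,
  so $\sigma^{(2)}\lesssim G^{(1+\alpha_1)/(1+\alpha_2)}$, where the exponent is less than $1$.
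  The chain has $O(\ln T)$ members, because $\sigma^{(1)}\lesssim\pi_0^{\alpha_1}$.
  So these members also contribute $O(G)$.

  The lower bounds can be seen directly.
  Let Expert 1 always predict $0$ and Expert 2 always predict $b:=1/(2T)$.
  Fix $\pi\in(0,b)$, and let Reality choose $\omega_t=0$ exactly when $\gamma_t\ge\pi$.
  If all $T$ outcomes are $0$, then $R^1\ge T\int_0^\pi c\,\mu^1(\dd c)\gtrsim T\pi^{1+\alpha_1}$.
  If the first $1$ occurs at step $t\le T$, then at that step
  $R^2\ge\int_\pi^b(1-tc)\,\mu^2(\dd c)\ge\frac12\mu^2[\pi,b]$.
  It remains to take $\pi:=\pi_0/4$ if $\alpha_2<0$, and $\pi:=T^{-1/(1+\alpha_1/2)}/4$ if $\alpha_1<0=\alpha_2$.
\end{proof}

\section{Learner's strategy and the proof of the upper bound}
\label{sec:upper}

The proof in \cite{CV09} rests on $\e^{\eta R^n}$ being a game-theoretic supermartingale for each $n$.
This fails for every $\eta>0$ when $\lambda^n$ is not mixable.
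We use exponential weights only for conflicts in which both strengths are moderate.
All other conflicts are settled through separate accounts, one for each ordered pair of experts.

Fix $r$ satisfying the condition in (\ref{eq:rho}), and put $\delta:=r/T$ and $w_{ij}:=W_{ij}(r,\delta)$.
A conflict of $i$ with $j$ is \emph{strong} if its margin exceeds $\delta$ and $\sigma\ge r$.

\subsection*{The algorithm}

Let $\nu_{ij}$ be the Lebesgue--Stieltjes measure of the non-decreasing function $s\mapsto-W_{ij}(\max(s,r),\delta)$.
It is concentrated on $[r,\infty)$, has total mass at most $w_{ij}$, and satisfies
\begin{equation}\label{eq:nu}
  \nu_{ij}[s,s']\ge W_{ij}(s,\delta)-W_{ij}(s',\delta),\qquad r\le s\le s'.
\end{equation}
For $s>0$ define
\begin{equation}\label{eq:f}
  f_{ij}(s):=10\int\frac{u}{u+s}\,\nu_{ij}(\dd u)+2w_{ij}\ln\Bigl(1+\frac rs\Bigr).
\end{equation}
This function is continuous and non-negative.
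As a function of $1/s$ it is concave and non-decreasing.
We think of $f_{ij}(s)$ as the reserve that the account $(i,j)$ must hold in Expert $j$'s units
when it holds $s$ in Expert $i$'s units.

Let $S_0$ be the set of all $x\in\R^N$ for which there are numbers $z_n\in\R$ and $s_{ij}>0$, $i\ne j$, such that
$\sum_n\e^{z_n/(2r)}\le N$ and, for every $n$,
\begin{equation}\label{eq:safe}
  x_n+\sum_{j\ne n}s_{nj}+\sum_{i\ne n}f_{in}(s_{in})\le z_n+(11+2\ln N)\,r.
\end{equation}
The \emph{safe set} $S$ is the closure of $S_0$.
The algorithm has a parameter $\zeta>0$.

\bigskip\noindent
\textsc{Safe set algorithm}
\begin{tabbing}
  \quad\=\qquad\=\qquad\=\kill
  \>$x:=0\in\R^N$.\\
  \>FOR $t=1,2,\ldots$:\\
  \>\>Receive $\gamma^1_t,\ldots,\gamma^N_t$.\\
  \>\>Move each $\gamma^n_t\in\{0,1\}$ into $(0,1)$,\\
  \>\>\>increasing neither of its two losses by more than $\zeta2^{-t}$.\\
  \>\>Define $X^\pi_n(\omega):=\lambda^n(\pi,\omega)-\lambda^n(\gamma^n_t,\omega)-\delta-\zeta2^{-t}$, $n=1,\ldots,N$.\\
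  \>\>Predict any $\pi\in(0,1)$ such that $x+X^\pi(0)\in S$ and $x+X^\pi(1)\in S$.\\
  \>\>Receive $\omega_t$ and set $x:=x+X^\pi(\omega_t)$.\\
  \>END FOR
\end{tabbing}

\noindent
The predictions $0$ and $1$ can be moved as required because the loss functions are continuous and monotone.

\subsection*{Reductions}

We have $0\in S$: take $z_n=0$ and $s_{ij}=r/(N-1)$, so that $f_{ij}(s_{ij})\le(10+2\ln N)w_{ij}$,
and use $\sum_{i\ne n}w_{in}\le r$.
Since $z_n\le2r\ln N$, every $x\in S$ satisfies $x_n\le(11+4\ln N)r$.
So, provided the algorithm can always find its prediction,
all regrets up to step $T$ are at most $(12+4\ln N)r+2\zeta$.
Letting $\zeta\downarrow0$ and $r\downarrow\rho_T$ gives the upper bound in Theorem~\ref{thm:main}.

The existence of the prediction follows from a weaker property.

\begin{lemma}\label{lem:invariance}
  Let $x\in S$, $\pi,\gamma^1,\ldots,\gamma^N\in(0,1)$, and $\epsilon>\delta$.
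  Put $X_n(\omega):=\lambda^n(\pi,\omega)-\lambda^n(\gamma^n,\omega)-\epsilon$.
  Then $x+X(\omega)\in S$ for at least one $\omega$.
\end{lemma}

Indeed, we can argue as in defensive forecasting (cf.\ \cite[Lemma~1]{CV09}).
Let $A_\omega$ be the set of $\pi\in[\min_n\gamma_t^n,\max_n\gamma_t^n]$ for which $x+X^\pi(\omega)\in S$.
The sets $A_0$ and $A_1$ are closed, and by the lemma they cover this segment.
Decreasing coordinates never takes a point out of $S$,
so the left endpoint is in $A_0$ and the right endpoint is in $A_1$.
A segment is connected, and hence $A_0\cap A_1\ne\emptyset$.

It remains to prove Lemma~\ref{lem:invariance}.

\subsection*{Strong conflicts}

In this subsection $(X,Y)$ is a strong conflict of $i$ with $j$, and we drop the subscript $ij$.
The conflict is by itself a chain starting at $r$.
So $w\ge\tau>0$, and $f(s)\to\infty$ as $s\downarrow0$.

\begin{lemma}\label{lem:drop}
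  If $0<s\le\sigma$, then $f(s)-f(\kappa s)\ge\tau(1-1/\kappa)$.
\end{lemma}
\begin{proof}
  Both terms in (\ref{eq:f}) are non-increasing, so it suffices to get the required decrease from one of them.
  Let $s\ge r$.
  Placing our conflict in front of a chain starting at $4\kappa s$ gives a chain starting at $s$.
  Thus $W(s,\delta)\ge\tau+W(4\kappa s,\delta)$, and $\nu[s,4\kappa s]\ge\tau$ by (\ref{eq:nu}).
  For $u\in[s,4\kappa s]$,
  $$
    \frac u{u+s}-\frac u{u+\kappa s}
    =\Bigl(1-\frac1\kappa\Bigr)\frac{u}{u+s}\cdot\frac{\kappa s}{u+\kappa s}
    \ge\frac1{10}\Bigl(1-\frac1\kappa\Bigr),
  $$
  so the first term gives the decrease.
  If $s<r$, use $w\ge\tau$ and the concavity of the logarithm:
  $$
    \ln\Bigl(1+\frac rs\Bigr)-\ln\Bigl(1+\frac r{\kappa s}\Bigr)
    \ge\frac{r/s}{1+r/s}\Bigl(1-\frac1\kappa\Bigr)
    \ge\frac12\Bigl(1-\frac1\kappa\Bigr).
  $$
  In this case the second term gives the decrease.
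\end{proof}

The next lemma says that an account which is offered shares of $X$ and $Y$ can always accept one of them in full.

\begin{lemma}\label{lem:match}
  For any $s>0$ and $\xi,\xi'\in[0,1]$ there are $\theta\in[0,\xi]$ and $\theta'\in[0,\xi']$,
  with $\theta=\xi$ or $\theta'=\xi'$, such that for both $\omega$
  \begin{equation}\label{eq:match}
    s-\theta X(\omega)>0
    \quad\text{and}\quad
    f\bigl(s-\theta X(\omega)\bigr)+\theta'Y(\omega)\le f(s).
  \end{equation}
\end{lemma}
\begin{proof}
  We first show that for any $\theta,\theta'\in[0,1]$ at least one outcome satisfies (\ref{eq:match}).
  Let $\omega^*$ be the outcome with $\Lambda(\omega^*)=\kappa$.
  If $s\le\theta\sigma$, then (\ref{eq:LR}) gives
  $s-\theta X(\omega^*)\ge\kappa s$ and $\theta'Y(\omega^*)\le\tau(1-1/\kappa)$.
  So $\omega^*$ satisfies (\ref{eq:match}) by Lemma~\ref{lem:drop}.
  If $s>\theta\sigma$, put $v:=\theta\sigma/s<1$.
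  Then $s-\theta X=s(1-v+v\Lambda)>0$, and by convexity
  $$
    \E_q\frac1{s-\theta X}\le\frac{1-v+v\,\E_q(1/\Lambda)}{s}=\frac1s.
  $$
  As $f$ is concave and non-decreasing in $1/s$, Jensen's inequality gives $\E_qf(s-\theta X)\le f(s)$.
  Since $\E_qY=0$, some outcome satisfies (\ref{eq:match}).

  Now let $(\theta,\theta')$ run along the broken line from $(\xi,0)$ through $(\xi,\xi')$ to $(0,\xi')$.
  For each $\omega$, the set of points satisfying (\ref{eq:match}) is closed,
  because $f$ is continuous and $f(0+)=\infty$.
  We have shown that these two sets cover the line.
  The set for $\omega^*$ contains $(\xi,0)$, since $X(\omega^*)<0$.
  The other set contains $(0,\xi')$, since $Y(1-\omega^*)<0$.
  By connectedness they have a common point.
\end{proof}

\subsection*{The remaining conflicts}

\begin{lemma}\label{lem:weak}
  In the setting of Lemma~\ref{lem:invariance}, let $\xi_1,\ldots,\xi_N\in[0,1]$ be such that
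  $\xi_i\xi_j=0$ whenever $(X_i,X_j)$ is a strong conflict.
  Then there is $u\in[0,1]$ such that $\E_u\e^{\xi_nX_n/(2r)}\le1$ for all $n$.
\end{lemma}
\begin{proof}
  We may discard the experts with $\xi_n=0$ or $X_n\le0$.
  Each remaining expert is either \emph{left}, with $\gamma^n<\pi$ and $X_n(\omega)=m_n(p_n-\omega)$,
  or \emph{right}, with $\gamma^n>\pi$ and $X_n(\omega)=m_n(\omega-p_n)$.
  Here $m_n>0$ and $p_n\in(0,1)$.
  If there are no right experts take $u:=1$, and if there are no left experts take $u:=0$.

  Otherwise set $u_n:=p_n\pm m_np_n(1-p_n)/(2r)$, with the plus sign for left experts.
  A left expert $i$ and a right expert $j$ are in conflict, and neither $(X_i,X_j)$ nor $(X_j,X_i)$ is strong.
  So both strengths $\sigma,\tau$ are less than $r$, and
  $$
    u_j-u_i=(p_j-p_i)\Bigl(1-\frac{\sigma+\tau}{2r}\Bigr)>0.
  $$
  Thus all $u_n$ lie in $(0,1)$, and there is $u$ with $u_i\le u\le u_j$ for all left $i$ and right $j$.

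  The definition of $u_n$ gives $X_n/(2r)=1-\tilde u_n/\tilde p_n$.
  Since $\e^{1-y}\le1/y$ for $y>0$, we get $\E_{u_n}\e^{X_n/(2r)}\le1$.
  Replacing $u_n$ by $u$ moves probability to the outcome at which $X_n<0$, so the inequality is preserved.
  By Jensen's inequality it is also preserved when $X_n$ is multiplied by $\xi_n$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:invariance}}

It suffices to consider $x\in S_0$:
along a sequence in $S_0$ converging to a point of $S$, one of the two outcomes works infinitely often.
Let $z_n$ and $s_{ij}$ be as in (\ref{eq:safe}).

Start with $\xi_1=\cdots=\xi_N=1$, and visit once each ordered pair $(i,j)$ for which $(X_i,X_j)$ is a strong conflict.
Apply Lemma~\ref{lem:match} to $s_{ij}$ and the current $\xi_i,\xi_j$.
Subtract the resulting numbers $\theta_{ij}$ and $\theta'_{ij}$ from $\xi_i$ and $\xi_j$, respectively;
this makes $\xi_i\xi_j=0$.
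For all other pairs put $\theta_{ij}=\theta'_{ij}:=0$.
At the end,
\begin{equation}\label{eq:shares}
  \xi_n+\sum_{j\ne n}\theta_{nj}+\sum_{i\ne n}\theta'_{in}=1\qquad\text{for all }n.
\end{equation}
Lemma~\ref{lem:weak} gives $u$ with $\E_u\sum_n\e^{(z_n+\xi_nX_n)/(2r)}\le N$.
Choose an outcome $\omega$ at which this sum is at most $N$.

Now replace $x$ by $x+X(\omega)$, each $z_n$ by $z_n+\xi_nX_n(\omega)$,
and each $s_{ij}$ by $s_{ij}-\theta_{ij}X_i(\omega)>0$.
By (\ref{eq:match}) and (\ref{eq:shares}), the increment of the left-hand side of (\ref{eq:safe}) is at most
$$
  X_n(\omega)-\sum_{j\ne n}\theta_{nj}X_n(\omega)-\sum_{i\ne n}\theta'_{in}X_n(\omega)=\xi_nX_n(\omega),
$$
which is the increment of the right-hand side.
Hence $x+X(\omega)\in S_0$.
\qed

\section{Proof of the lower bound}
\label{sec:lower}

We now describe a joint strategy for the experts and Reality.
It plays out the chains one conflict at a time,
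with stakes that follow a likelihood ratio, as is common in game-theoretic probability \cite{SV}.

\subsection*{Forcing a conflict}

\begin{lemma}\label{lem:force}
  Let $(X,Y)$ be a conflict of $i$ with $j$ with margin $\epsilon$, and let $\theta,\theta'\in[0,1]$.
  The experts and Reality can play one step so that, whatever Learner predicts, the increments of the regrets satisfy
  $$
    \Delta R^i\ge\theta\bigl(X(\omega)+\epsilon\bigr),\qquad
    \Delta R^j\ge\theta'\bigl(Y(\omega)+\epsilon\bigr),\qquad
    \Delta R^n\ge0\ \ (n\ne i,j),
  $$
  where $\omega$ is the outcome of that step.
\end{lemma}
\begin{proof}
  Let $a<\pi<b$.
  Reality chooses $\omega=0$ if Learner's prediction is at least $\pi$, and $\omega=1$ otherwise.
  By monotonicity, Learner then loses at least $\lambda^n(\pi,\omega)$ under every $\lambda^n$.
  The experts other than $i$ and $j$ predict $\pi$.
  Expert $i$ predicts a point $a'\in[a,\pi]$ with $\mu^i[a',\pi]=\theta m$.
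  If $\theta>0$, the centre of mass of $[a',\pi]$ is at least $\bar a$.
  So in any case (\ref{eq:schervish}) gives
  $\lambda^i(\pi,\omega)-\lambda^i(a',\omega)\ge\theta m(\bar a-\omega)=\theta(X(\omega)+\epsilon)$.
  Expert $j$ acts symmetrically.
\end{proof}

\subsection*{Choosing the chains}

Let $0<r<\rho_T$.
We claim that there are an expert $j$ and, for each $i\ne j$,
a possibly empty chain of conflicts of $i$ with $j$ starting at $r/4$, such that:
\begin{itemize}
\item all margins exceed $r/T$;
\item each conflict has $\tau\le r/4$;
\item the total cost of the chains is at least $r/4$.
\end{itemize}
By (\ref{eq:rho}), for some $j$ there are chains starting at $r$, with margins above $r/T$, whose total cost exceeds $r$.
They are also chains starting at $r/4$.
So we are done unless one of their conflicts has $\tau>r/4$.
That conflict also has $\sigma\ge r$.
Increase its margin continuously, keeping $a,\pi,b$ fixed.
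Then $|q-p|$ grows, and we have a conflict until $p$ or $q$ reaches an endpoint of $[0,1]$.
By (\ref{eq:strengths}), $\min(\sigma,\tau)$ tends to $0$ along the way, so at some point it equals $r/4$.
Rename the two experts, if necessary, so that $\tau=r/4\le\sigma$.
This single conflict is a chain with the required properties.

\subsection*{Playing the chains}

Suppose that Learner has a strategy keeping all regrets at most $r/16$ up to step $T$.
The opponents play the chains one after another and devote a \emph{stage} to each conflict.
Consider the $k$th conflict of Expert $i$'s chain, and let $\epsilon_k$ be its margin.
We show by induction on $k$ that its stage begins with
\begin{equation}\label{eq:slack}
  r/16-R^i\le s_k/4.
\end{equation}
For $k=1$ this holds because $s_1=r/4$ and, by Lemma~\ref{lem:force}, $R^i$ has not decreased so far.

At the start of the stage set $Z:=1$.
While $Z\le2$, play a step as in Lemma~\ref{lem:force} with
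$$
  \theta:=\frac{s_kZ}{2\sigma_k},\qquad\theta':=\frac1{2Z},
$$
and multiply $Z$ by $\Lambda(\omega)$.
Here $\theta\le1$ and $\theta'\ge1/4$.
By (\ref{eq:LR}) the increments telescope.
After $l$ steps of the stage, the total changes in the two regrets satisfy
\begin{equation}\label{eq:telescope}
  \Delta R^i\ge\frac{s_k}2(1-Z),
  \qquad
  \Delta R^j\ge\frac{\tau_k}2\Bigl(1-\frac1Z\Bigr)+\frac{l\epsilon_k}4.
\end{equation}
Learner's guarantee and (\ref{eq:slack}) give $\Delta R^i\le s_k/4$, so $Z\ge1/2$.
Therefore $\theta'\le1$ at the next step too, and Lemma~\ref{lem:force} remains applicable.

When the stage ends, $2<Z\le2\kappa_k$.
By (\ref{eq:slack}) and (\ref{eq:telescope}) we then have $r/16-R^i\le\kappa_ks_k=s_{k+1}/4$,
which completes the induction.
Moreover, a completed stage raises $R^j$ by more than $\tau_k/4+l\epsilon_k/4$.
An unfinished stage changes it by at least $-\tau_k/2+l\epsilon_k/4$, where $\tau_k/2\le r/8$.

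There are three possibilities.
If all stages are completed within $T$ steps, then $R^j>r/16$.
If $T$ is finite and they are not, then after $T$ steps $R^j>r/4-r/8=r/8$.
If $T=\infty$ and some stage never ends, then $R^j\to\infty$.
Each possibility contradicts Learner's guarantee.
Hence $V_T\ge r/16$ for every $r<\rho_T$, and the proof of Theorem~\ref{thm:main} is complete.
\qed

\end{document}
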